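# Optimal Sparsification of Random Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the largest entries of a Gram matrix preserves its eigenstructure much better than keeping entries at random. Here, we ask whether some other sparse matrix, with support and values chosen freely after seeing the data, can do better still. For $n$ samples of a Gaussian mixture in dimension $p\ll n$, we show that to leading order none can. An operator norm error $\eta$ requires $(2-O(\eta))\,np/(\eta^2\log(n/p))$ nonzero entries. Hard thresholding attains the constant $2$, even when only signs are stored. Among approximations that do not attenuate the Gram matrix, the constant is exact for every $\eta$. The lower bound rests on a general structure theorem: a sparse random matrix with arbitrarily dependent entries is the sum of a matrix of negligible entropy and an operator-valued semicircular element. This gives a sharp Alon–Boppana bound for signed matrices, for which the deterministic bound is false.

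## 1 Introduction

Replacing a dense matrix by a sparse one is a standard way to speed up spectral computations (Achlioptas & McSherry, 2007). For the Gram matrix of a high-dimensional mixture, Liao, Couillet & Mahoney (2020) analyzed *selective* sparsification, in which entries below a threshold are discarded and the others are kept or replaced by their signs. By their formulas, a small selected fraction $\varepsilon$ of the entries is worth a uniformly sampled fraction of about $2\varepsilon\log(1/\varepsilon)$.

Both of these rules treat each entry separately. A sparsifier that sees the whole matrix could choose its support and weights so that errors cancel. It is therefore natural to ask how thresholding compares with the best sparse matrix of any kind. Clustering error cannot be the criterion, since such a sparsifier could compute the top eigenvector and store it in one row and column. We use the operator norm, which controls all leading eigenvalues and well-separated eigenspaces at once.

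Previous lower bounds for this problem hold up to constant or logarithmic factors (Braverman et al., 2021; Bhattacharjee et al., 2023). They compare the operator norm with row norms or with the Frobenius norm. In our setting this gives the right order, but it leaves open that thresholding uses four times too many entries. The missing factor is the "$2$" of the Alon–Boppana bound $2\sqrt d$ for graphs of degree $d$. For nonnegative weights, bounds of that type were applied to graph sparsifiers by Batson et al. (2012), Srivastava & Trevisan (2018) and Chen et al. (2022). For signed weights the bound fails: direct sums of Hadamard matrices, and the signed hypercube of Huang (2019), have norm exactly $\sqrt d$.

Here, we show that such exceptions carry too little information to be correlated with random data. Our main contributions are as follows.

1. For sparse random matrices with *no independence assumption*, we prove:
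   - (a) a decomposition into a low-entropy part and a semicircular part (Theorem 1);
   - (b) an entropic Alon–Boppana bound (Corollary 1), which also determines the exponential order of the number of sparse sign matrices of given norm (Corollary 2).
2. For Gram matrices, we deduce:
   - (a) a converse that holds simultaneously for all sparse matrices (Theorem 2);
   - (b) the optimality of thresholding and of binarization, including the constant (Proposition 1 and Corollary 3).

The closest precedent for Theorem 1 that we know of is Augeri (2024). For sparse Wigner matrices with independent entries and mean degree $d$, she shows that large deviations at speed $nd$ reach only spectra given by quadratic vector equations. Theorem 1 allows any joint law, and works at the larger scale $nd\log(n/d)$ of the entropy of the whole support. On the achievability side, Fan & Montanari (2019) found the limiting norm of kernel matrices for smooth kernels and $p\asymp n$. Fernandez & Zhu (2026) treat sparse threshold kernels up to a factor of order $\sqrt{\log n}$. We need the exact constant for a discontinuous kernel, so we prove it directly.

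## 2 System model and preliminaries

**Basic setup.** Let $x_i=v_i\mu+z_i\in\mathbb R^p$ for $1\le i\le n$, with fixed labels $v_i\in\{\pm1\}$ and independent $z_i\sim\mathcal N(0,I_p)$. Put
$$X=[x_1,\dots,x_n],\qquad G=X^{\mathsf T}X/n,\qquad g_{ij}=x_i^{\mathsf T}x_j/\sqrt p .$$
The kernel matrix of Liao et al. has zero diagonal and off-diagonal entries $K_{ij}=f(g_{ij})/\sqrt p$. In their numbering, the sparse and binary operators are
$$f_1(x)=x\,1_{|x|>\sqrt2 s},\qquad f_3(x)=\operatorname{sign}(x)\,1_{|x|>\sqrt2 s}.$$
For $\xi\sim\mathcal N(0,1)$, let $a_1=\mathbb E[\xi f(\xi)]$ and $\nu=\mathbb E[f(\xi)^2]$. We write $\|\cdot\|$ for Euclidean and operator norms, and $N$ for the permitted number of nonzero entries.

**Assumption 1.** As $n\to\infty$, we have $c=p/n\to0$ and $\|\mu\|=O(1)$, and $p$ grows faster than every power of $\log n$. With $\ell=\log(n/p)$ and a fixed $\theta>0$,
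$$N\sim 2\theta^2\,np/\ell .$$

With high probability, $\|G\|=O(1)$, the diagonal of $G$ is $O(c)$, and all but at most one of its $p$ nonzero eigenvalues are $1+o(1)$. For any real $n\times n$ matrix $S$, define
$$\operatorname{gain}(S)=\frac1p\sum_{i\ne j}S_{ij}G_{ij}.$$
This is asymptotically the regression coefficient of $S$ on the off-diagonal part of $G$. It extends the coefficient $a_1$ to matrices that are not entry-wise functions of $G$.

**Low-entropy framework.** The results of Section 3 concern a general sequence of sparse matrices.

**Assumption 2.** $S$ is a random real symmetric $n\times n$ matrix with $\|S\|\le C_0$ and at most $d$ nonzero entries per row. Here $C_0$ is fixed, $d\to\infty$ and $n/d\to\infty$.

To avoid extracting subsequences, fix a free ultrafilter and let $\lim$ denote the limit along it. We also enlarge the probability space by uncountably many independent uniform variables. Each random variable depends on only countably many of them, so fresh randomness is always available.

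Let $\mathcal M$ be the algebra of sequences of random real $n\times n$ matrices with uniformly bounded operator norms. Set
$$\tau(U)=\lim\tfrac1n\mathbb E\operatorname{tr}U,\qquad \langle U,V\rangle=\tau(U^{\mathsf T}V),\qquad \|U\|_2^2=\langle U,U\rangle .$$
We use the same notation whenever $\mathbb E\|U\|_F^2=O(n)$. For a sequence $\Phi$ of discrete random variables with Shannon entropy $\operatorname{Ent}(\Phi)$, put
$$\operatorname{rate}(\Phi)=\lim\frac{\operatorname{Ent}(\Phi)}{nd\log(n/d)} .$$
The elements of $\mathcal M$ that are functions of some $\Phi$ of rate zero form a subalgebra $\mathcal L$, closed under transposition. For a set of positions $\mathcal C$, the matrix $U1_{\mathcal C}$ equals $U$ on $\mathcal C$ and zero elsewhere.

**Lemma 1 (Low-entropy projection).** *For each $U\in\mathcal M$ there are $\Phi$ of rate zero and a function $\delta_U(\beta)$, tending to $0$ as $\beta\downarrow0$, such that $\Pi U=\mathbb E[U\mid\Phi]$ and $U^\circ=U-\Pi U$ satisfy:*

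1. *$\|\mathbb E[U^\circ\mid\Psi]\|_2\le\delta_U(\beta)$ whenever $\operatorname{rate}(\Psi)\le\beta$;*
2. *$\|U^\circ1_{\mathcal C}\|_2\le\delta_U(\beta)$ for every random set $\mathcal C$ with $\mathbb E|\mathcal C|=O(nd)$ and $\operatorname{rate}(\mathcal C)\le\beta$;*
3. *$\lim\frac1n\mathbb E\sum_{i,j}(U^\circ_{ij})^4=0$.*

See Appendix A.1 for the proof. By item 1, $\Pi$ is the orthogonal projection onto $\mathcal L$, up to sequences with $\|\cdot\|_2=0$. In particular, it commutes with transposition, and $\tau(bU)=\tau(b\,\Pi U)$ for $b\in\mathcal L$.

## 3 Main technical results

Write $S=B+W$ with $B=\Pi S$. A *word of degree $k$* is a product $M=b_0Wb_1\cdots Wb_k$ with all $b_j\in\mathcal L$. Cutting it at the $j$-th factor $W$ gives $M=L_jWR_j$. The following theorem, proved in Appendix A.2, determines the traces of all words.

**Theorem 1 (Structure of sparse random matrices).** *Under Assumption 2, every word $M$ of degree $k$ satisfies*
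$$\tau(WM)=\sum_{j=1}^k\tau\big(W\,(\Pi L_j)\,W\,(\Pi R_j)\big).\tag{1}$$

This is the moment recursion of an $\mathcal L$-valued semicircular element with covariance $\Sigma(b)=\Pi(WbW)$ (Speicher, 1998; Shlyakhtenko, 1999). Thus a vanishing fraction of the information needed to specify a sparse support accounts for all non-semicircular behavior.

The reason is that a violation of (1) would make many positions of $S$ identifiable from products of its other entries. Those positions would remain identifiable from a small random sample of the entries, and would then belong to $B$. The idea of a short fingerprint that determines a larger set comes from the container method (Balogh et al., 2015; Saxton & Thomason, 2015).

**Spectral consequences.** The next two statements are proved in Appendix A.3. They involve ordinary limits only.

**Corollary 1 (Entropic Alon–Boppana bound).** *Under Assumption 2, suppose that the expected number of eigenvalues of $S$ outside $[-\lambda,\lambda]$ is $o(n)$, for a fixed $\lambda>0$. Then there are discrete random variables $\Phi$ such that*
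$$\operatorname{Ent}(\Phi)=o\big(nd\log(n/d)\big),\qquad \frac1n\mathbb E\big\|S-\mathbb E[S\mid\Phi]\big\|_F^2\le\frac{\lambda^2}4+o(1).$$

Without the conditioning the best bound is $\lambda^2$, attained by randomly permuted Hadamard blocks. The constant $1/4$ cannot be lowered, as the following count shows.

**Corollary 2 (Counting sign matrices).** *Let $0<\lambda\le2$ and $\log n\ll d\ll n$. The number of symmetric, zero-diagonal $\{0,\pm1\}$-matrices with at most $d$ nonzero entries per row and norm at most $\lambda\sqrt d$ is*
$$\exp\big((\lambda^2/8+o(1))\,nd\log(n/d)\big).$$

## 4 Approximation performance of sparse and binary operators

Section 4.1 bounds the performance of every sparse matrix, Section 4.2 evaluates thresholding, and Section 4.3 compares the two.

### 4.1 A converse for all sparse matrices

The spectral usefulness of $S$ depends on the size of its signal relative to its bulk. The next theorem, proved in Appendix A.4, bounds this ratio.

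**Theorem 2 (Signal-to-bulk ratio).** *Let Assumption 1 hold. Fix $C_0,\lambda>0$ and a sequence $r_n=o(n)$. Let $\mathcal S$ be the set of real $n\times n$ matrices, symmetric or not, with at most $N$ nonzero entries, norm at most $C_0$, and at most $r_n$ singular values above $\lambda$. Then*
$$\max_{S\in\mathcal S}\operatorname{gain}(S)\le\theta\lambda+o_P(1).$$

### 4.2 Performance of thresholding

**Proposition 1 (Error of selective sparsification).** *Let Assumption 1 hold, let $f\in\{f_1,f_3\}$, and choose $s$ by $\operatorname{erfc}(s)=(1-1/\log n)N/n^2$. Then $S^\star=(c/a_1)K$ has at most $N$ nonzero entries with probability tending to one, and*
$$\operatorname{gain}(S^\star)=1+o_P(1),\qquad \|S^\star-G\|\le1/\theta+o_P(1).$$

The proof is given in Appendix A.5. Since $G$ has rank $p$, at most $p$ singular values of $S^\star$ exceed $\|S^\star-G\|$. Multiples of $S^\star$ therefore attain the bound of Theorem 2 for every $\theta$, provided $r_n\ge p$ and $C_0$ is large enough.

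### 4.3 Optimally sparsified matrices

**Corollary 3 (Optimality of thresholding).** *Under Assumption 1, with minima over all real matrices having at most $N$ nonzero entries,*
$$\min_{\operatorname{gain}(S)\ge1}\|S-G\|=\frac1\theta+o_P(1),\qquad \frac1{\theta+2}-o_P(1)\le\min_S\|S-G\|\le\frac1\theta+o_P(1).$$
*Consequently, for fixed $\eta\in(0,1/2)$, the least number $N_\eta$ of nonzero entries in a matrix within distance $\eta$ of $G$ satisfies*
$$(1-2\eta)^2-o_P(1)\le N_\eta\cdot\frac{\eta^2\log(n/p)}{2np}\le1+o_P(1).$$

*Proof.* The upper bounds follow from Proposition 1, using $S^\star/\operatorname{gain}(S^\star)$. If $\|S-G\|\le\eta$ for a fixed $\eta$, then $\|S\|=O(1)$ and at most $p$ singular values of $S$ exceed $\eta$. Theorem 2 gives $\operatorname{gain}(S)\le\theta\eta+o_P(1)$, which proves the first claim. Moreover, $\operatorname{tr}G=(1+o_P(1))p$ and $\operatorname{tr}G^2\ge(\operatorname{tr}G)^2/p$, so
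$$p\operatorname{gain}(S)\ge\operatorname{tr}G^2-\eta\operatorname{tr}G-(\eta+\max_iG_{ii})\operatorname{tr}G\ge(1-2\eta-o_P(1))\,p .$$
Hence $1-2\eta\le\theta\eta+o_P(1)$, which gives the other two lower bounds. ∎

**Remark 1 (Signs suffice).** The converse allows real weights of unlimited precision and unlimited computation. It is met by $f_3$, which reads each entry once and stores one sign per retained entry.

**Remark 2 (Eigengap and alignment).** Let $S$ be symmetric and of bounded norm, with zero diagonal and at most $N$ nonzero entries. Suppose that $p$ of its eigenvalues are at least $\Lambda>1$, with spectral projector $P$, and that the rest lie in $[-1,1]$. Put $\alpha=\operatorname{tr}(PG)/p$. Since $S\succeq(\Lambda+1)P-I$, Theorem 2 gives $(\Lambda+1)\alpha\le\theta+1+o_P(1)$. For $\theta>2$, the matrix $\theta S^\star$ has $\Lambda\ge\theta-1$ and $\alpha\ge1-2/\theta$, up to $o_P(1)$ errors. So for large $\theta$, thresholding also gives asymptotically the largest eigengap compatible with an accurate eigenspace.

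**Remark 3 (Proportional regime).** Given $\theta$ and $\zeta>0$, there is $c_0>0$ with the following property. If $p/n\to c\in(0,c_0)$ and $N=\lfloor2\theta^2np/\ell\rfloor$, then for large $n$ the first display of Corollary 3 holds to within $\zeta$, with probability at least $1-\zeta$. Otherwise a diagonal sequence would satisfy Assumption 1 and violate the corollary.

## 5 Concluding remarks

We have shown that the selective sparsification of Liao et al. cannot be improved, at leading order, by any choice of support and weights. Theorem 1 does not use the Gram structure, so it may give sharp converses for other sparse approximation problems with random input.

Three points remain open. Without the constraint on the gain, we determine the reciprocal of the optimal error only to within an additive $2$. Our argument gives no rate of convergence. Finally, for a fixed ratio $c$ that is not small, the support no longer dominates the entropy of a sparse matrix, and we do not know whether thresholding is optimal.

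## A Proofs and related discussions

We use the following fact repeatedly. If a random integer $n\times n$ matrix $A$ has $\mathbb E\sum_{i,j}|A_{ij}|\le\beta nd$, with $\beta$ fixed and $d=o(n)$, then
$$\operatorname{Ent}(A)\le(\beta+o(1))\,nd\log(n/d).\tag{2}$$
Indeed, an integer variable of mean absolute value $u$ has entropy at most $(1+u)\log(1+u)-u\log u+u\log2$. This function is increasing and concave, and entropy is subadditive.

### A.1 Proof of Lemma 1

The construction is an energy maximization, as in Tao (2006). Let
$$m(\beta)=\sup\{\|\mathbb E[U\mid\Psi]\|_2^2:\operatorname{rate}(\Psi)\le\beta\},\qquad m_0=\inf_{\beta>0}m(\beta).$$
Choose $\Psi^k$ with $\operatorname{rate}(\Psi^k)<1/k$ and $\|\mathbb E[U\mid\Psi^k]\|_2^2>m_0-1/k$. Let $k_n$ be the largest $k\le n$ for which both inequalities hold at index $n$, before the limit is taken. Set $\Phi_n=\Psi_n^{k_n}$, or a constant if there is no such $k$. Since $\lim k_n=\infty$, the sequence $\Phi$ has rate zero and $\|\mathbb E[U\mid\Phi]\|_2^2\ge m_0$.

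If $\operatorname{rate}(\Psi)\le\beta$, Pythagoras' theorem gives
$$\|\mathbb E[U^\circ\mid\Psi]\|_2^2\le\|\mathbb E[U\mid\Phi,\Psi]\|_2^2-\|\mathbb E[U\mid\Phi]\|_2^2\le m(\beta)-m_0=:\delta_U(\beta)^2 .$$
This is item 1.

For item 2, round the entries of $U^\circ1_{\mathcal C}$ toward zero to multiples of $\zeta/\sqrt d$, and call the result $A$. Given $\mathcal C$, a signed unary code for $A$ has expected length at most
$$2\,\mathbb E|\mathcal C|+\zeta^{-1}\sqrt d\;\mathbb E\big[|\mathcal C|^{1/2}\|U^\circ\|_F\big]=O(nd).$$
Hence $\operatorname{rate}(A)\le\beta$, and item 1 gives $\|A\|_2^2\le\langle U^\circ,A\rangle\le\delta_U(\beta)\|A\|_2$. Since $\|A-U^\circ1_{\mathcal C}\|_2=O(\zeta)$, letting $\zeta\to0$ proves item 2.

Finally, the set $\{|U^\circ_{ij}|>\zeta\}$ has $O(n)$ elements, so it has rate zero by (2). By item 2 it contributes nothing to the limit in item 3. The other entries contribute $O(\zeta^2)$. ∎

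### A.2 Proof of Theorem 1

The case $k=0$ is the orthogonality of $W$ to $\mathcal L$. For $k\ge1$, put
$$D=M-\sum_{j=1}^k(\Pi L_j)W(\Pi R_j).$$
For an event $\mathcal E$ that may depend on a position $(x,y)$, define
$$\pi(\mathcal E)=\lim\frac1n\mathbb E\sum_{x,y}W_{xy}^2\,1_{\mathcal E}.$$
Call a quantity $Z_{xy}$ *negligible* if $\pi(|Z_{xy}|>\zeta)=0$ for every $\zeta>0$.

It suffices to show that $\sqrt d\,D_{xy}$ is negligible. Indeed, each row of $S$ has $\ell_1$-norm at most $C_0\sqrt d$, so Jensen's inequality gives $\mathbb E\sum_{x,y}|W_{xy}|\le2C_0n\sqrt d$. By Cauchy–Schwarz, for every $\zeta>0$,
$$|\tau(WD)|\le\pi\big(\sqrt d\,|D_{xy}|>\zeta\big)^{1/2}\|D\|_2+2C_0\zeta .$$

**Step 1: sampling.** Fix $q\in(0,1)$ and let $\Delta=1/(q\sqrt d)$, so that $\Delta\to0$. Implied constants may depend on $q$ and $M$. Using fresh randomness, round each of the $n^2$ entries of $S$, independently and without bias, to a neighboring multiple of $\Delta$ (compare Arora et al., 2006). Do this $k$ times independently, obtaining $S+\Xi_1,\dots,S+\Xi_k$.

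Given the original variables, the entries of the $\Xi_j$ are independent, centered and bounded by $\Delta$. The entry at $(a,b)$ has variance at most $\Delta|S_{ab}|$, so the variances in each row sum to at most $C_0/q$. Averaging over $\Xi_j$ therefore gives
$$\mathbb E_{\Xi_j}\big[(W+\Xi_j)(W+\Xi_j)^{\mathsf T}\big]\preceq O(1)\,I.\tag{3}$$
The integer matrix $(S+\Xi_j)/\Delta$ has expected $\ell_1$-norm at most $C_0qnd$. By (2), its rate is at most $C_0q$.

Define $D_j$ from $D$ as follows: for each $i\le j$, replace $W$ by $W+\Xi_i$ in the $i$-th factor of $M$ and in the $i$-th term of the sum. Thus $D_0=D$. Put
$$\omega_j=\sup_{\zeta>0}\pi\big(\sqrt d\,|[D_j]_{xy}|>\zeta\big).$$

Since $W+\Xi_i=(S+\Xi_i)-B$, the matrix $D_k$ is determined by the $k$ roundings and finitely many elements of $\mathcal L$. So the set $\mathcal C=\{\sqrt d\,|[D_k]_{xy}|>\zeta\}$ has rate at most $kC_0q$. By (3), $\mathbb E\|D_k\|_F^2=O(n)$, and hence $\mathbb E|\mathcal C|=O(nd)$. Item 2 of Lemma 1 yields
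$$\omega_k\le\delta_S(kC_0q)^2.\tag{4}$$

**Step 2: no single rounding error matters.** Let $\hat L_j$ be $L_j$ with its factors $W$ replaced by $W+\Xi_1,\dots,W+\Xi_{j-1}$. Then
$$[D_j-D_{j-1}]_{xy}=\sum_{a,b}\gamma_{ab}[\Xi_j]_{ab},\qquad\gamma_{ab}=[\hat L_j]_{xa}[R_j]_{by}-[\Pi L_j]_{xa}[\Pi R_j]_{by}.\tag{5}$$
We claim that $\max_{a,b}|\gamma_{ab}|$ is negligible. It is at most a constant times
$$\max_a|[L_j^\circ]_{xa}|+\max_b|[R_j^\circ]_{by}|+\max_a|[\hat L_j-L_j]_{xa}| .$$
Each term depends on only one of $x$ and $y$, and the rows and columns of $W$ have norm at most $2C_0$. It is therefore enough that each term tend to zero in probability for a uniformly chosen index. For the first two terms, this is item 3 of Lemma 1.

For the third, row $x$ of $\hat L_j-L_j$ telescopes into vectors $u^{\mathsf T}\Xi_iV$ with $i<j$. Here $V\in\mathcal M$ involves no rounding, $u^{\mathsf T}$ is row $x$ of $\hat L_i$, and $\mathbb E\|u\|^2=O(1)$ by (3). Condition on everything except $\Xi_i$. Coordinate $a$ of $u^{\mathsf T}\Xi_iV$ is then a sum of independent centered terms of size $O(\Delta\|u\|)$. Its variance $\sigma_a^2$ satisfies
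$$\sigma_a^2=O(\Delta^2\|u\|^2),\qquad\sum_a\sigma_a^2=O(\|u\|^2).$$
Its fourth moment is at most $3\sigma_a^4+O(\Delta^2\|u\|^2)\sigma_a^2$. These fourth moments sum to $O(\Delta^2\|u\|^4)$, which tends to zero in probability. The claim follows.

**Step 3: sampling cannot hide a large entry.** If $Y$ is a sum of independent centered variables bounded by $\iota$, then for every real $y_0\neq0$,
$$\Pr(|y_0+Y|\le\iota)\le C(\iota/|y_0|)^{2/3}\tag{6}$$
with $C$ universal. To see this, assume $|y_0|\ge2\iota$ and let $\sigma^2=\operatorname{Var}Y$. Chebyshev's inequality gives the bound $4\sigma^2/y_0^2$, and the Berry–Esseen theorem gives $C\iota/\sigma$. The smaller of the two satisfies (6).

Apply (6) to $\sqrt d$ times (5), conditionally on everything except $\Xi_j$, with $y_0=\sqrt d\,[D_{j-1}]_{xy}$. The summands are bounded by $\max_{a,b}|\gamma_{ab}|/q$. By Step 2, this is at most $\iota$ outside an event of $\pi$-measure zero. Hence, for all $\zeta,\iota>0$,
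$$\pi\big(\sqrt d\,|[D_{j-1}]_{xy}|>\zeta\big)\le\pi\big(\sqrt d\,|[D_j]_{xy}|>\iota\big)+O\big((\iota/\zeta)^{2/3}\big).$$
Letting $\iota\to0$ gives $\omega_{j-1}\le\omega_j$. With (4), we obtain $\omega_0\le\delta_S(kC_0q)^2$. But $\omega_0$ does not depend on $q$, so $\omega_0=0$. ∎

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We use the Fock space description of semicircular elements. On formal linear combinations of words, define
$$\mathsf aM=\sum_j\Sigma(\Pi L_j)R_j,\qquad\mathsf cM=WM-\mathsf aM .$$
Apply (1) to the word $MM'^{\mathsf T}$. A cut $M=LWR$ contributes $\langle M',\Sigma(\Pi L)R\rangle$. A cut $M'=L'WR'$ contributes $\langle\Sigma(\Pi L')R',M\rangle$, by cyclicity of $\tau$. Therefore
$$\langle M',\mathsf cM\rangle=\langle\mathsf aM',M\rangle .$$

Let $V=\mathsf c^kI$, which is $W^k$ plus words of lower degree. Since $\mathsf a$ lowers degrees, $V$ is orthogonal to every word of degree less than $k$. Also $\mathsf a(bW^m)=\Sigma(b)W^{m-1}$ up to words of lower degree, so $\langle W^k,V\rangle=\tau(\Sigma^kI)$. For a monic polynomial $Q$ of degree $k$, the matrix $Q(S)=Q(B+W)$ is again $W^k$ plus words of lower degree. Thus
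$$\langle Q(S),V\rangle=\|V\|_2^2=\tau(\Sigma^kI),\qquad\text{and so}\qquad\|Q(S)\|_2^2\ge\tau(\Sigma^kI).$$

The map $\Sigma$ is symmetric on $\mathcal L$ for $\langle\cdot,\cdot\rangle$, so $\tau(\Sigma^{2m}I)=\|\Sigma^mI\|_2^2\ge\tau(\Sigma^mI)^2$. When $k$ is a power of two, this gives $\tau(\Sigma^kI)\ge\tau(W^2)^k$.

Take for $Q$ the monic Chebyshev polynomial of $[-\lambda,\lambda]$, which is bounded there by $2(\lambda/2)^k$. The $o(n)$ other eigenvalues are bounded by $C_0$ and do not contribute to $\|Q(S)\|_2$. We obtain $\tau(W^2)^k\le4(\lambda/2)^{2k}$, and letting $k\to\infty$ gives $\tau(W^2)\le\lambda^2/4$.

It follows that
$$\inf_{\Phi_n}\Big[\frac{\operatorname{Ent}(\Phi_n)}{nd\log(n/d)}+\Big(\frac1n\mathbb E\|S-\mathbb E[S\mid\Phi_n]\|_F^2-\frac{\lambda^2}4\Big)_+\Big]$$
tends to zero along every free ultrafilter, and hence in the ordinary sense. ∎

*Proof of Corollary 2.* Let $A$ be uniform on the set in question, and apply Corollary 1 to $S=A/\sqrt d$. With $B=\mathbb E[S\mid\Phi]$, the set $\mathcal C=\{|B_{ij}|>\delta/\sqrt d\}$ is determined by $\Phi$ and has $O(nd)$ elements. So $A1_{\mathcal C}$ has entropy $o(nd\log(n/d))$.

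Each nonzero entry above the diagonal and outside $\mathcal C$ adds at least $2(1-\delta)^2/d$ to $\|S-B\|_F^2$. The expected number of such entries is thus at most $(\lambda^2/8+o(1))nd/(1-\delta)^2$. Applying (2) to them and letting $\delta\to0$ gives the upper bound.

Conversely, a random signing of a graph of maximum degree at most $d'\gg\log n$ has expected norm at most $(2+o(1))\sqrt{d'}$ (Bandeira & van Handel, 2016). So every graph of maximum degree at most $d'=(1-\delta)\lambda^2d/4$ has a signing in the set. There are at least $\exp((1/2-o(1))nd'\log(n/d))$ such graphs, since for fixed $\delta'>0$ almost all graphs with $\lfloor(1-\delta')nd'/2\rfloor$ edges qualify. ∎

### A.4 Proof of Theorem 2

Put $d=N/n$. Then $d\to\infty$, $\log(n/d)\sim\ell$ and $nd\log(n/d)=O(np)$. Fix $\delta\in(0,1)$ and let $u^2=2(1+\delta)\ell$.

**Step 1: typical data.** With probability tending to one,
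$$\sum_{(i,j)\in T}g_{ij}^2\le N(u^2+1)\quad\text{for every off-diagonal set }T\text{ with }|T|\le N,\tag{7}$$
$$\|X_J\|^2\le C_\delta\,p\quad\text{for every set }J\text{ of at most }2C_0^2d/\delta^2\text{ columns}.\tag{8}$$

For (7), Gaussian integration gives, for $i\ne j$ and $|b|<1$,
$$\mathbb Ee^{b\,x_i^{\mathsf T}x_j}=(1-b^2)^{-p/2}\exp\Big(\|\mu\|^2\,\frac{b^2+v_iv_jb}{1-b^2}\Big).$$
Hence $\mathbb Ee^{\pm ug_{ij}}\le e^{(1+o(1))u^2/2}$. Since $(g^2-u^2)_+\le2e^{u(|g|-u)}$ for $u\ge1$, we get
$$\mathbb E\sum_{i\ne j}(g_{ij}^2-u^2)_+\le4n^2e^{-(1+\delta-o(1))\ell}=o(N),$$
and Markov's inequality gives (7). For (8), there are $e^{O(p)}$ sets $J$, each of size $o(p)$. The Gaussian operator norm bound and a union bound apply.

Suppose the theorem fails. Then for some $\zeta>0$, along a subsequence, the maximum exceeds $\theta\lambda+\zeta$ with probability at least $\zeta$. Condition on this event and on (7) and (8), and write $\mathbb E'$ for the resulting expectation. The conditional law has density at most $2/\zeta$. Let $S$ be a measurable maximizer over the compact set $\mathcal S$.

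**Step 2: the low-entropy positions.** Let $S'$ be $S$ with every row and column containing more than $d/\delta^2$ nonzero entries set to zero. At most $\delta^2n$ rows and $\delta^2n$ columns are affected, so $\|S-S'\|_F\le2C_0\delta\sqrt n$. No singular value increases.

Apply Corollary 1, under the conditional law, to the symmetric matrix $\begin{pmatrix}0&S'\\S'^{\mathsf T}&0\end{pmatrix}$. We obtain $\Phi$ with $\operatorname{Ent}(\Phi)=o(np)$ such that $B=\mathbb E'[S'\mid\Phi]$ satisfies
$$\mathbb E'\|S'-B\|_F\le(\lambda/2+o(1))\sqrt n .$$
Let $\mathcal C=\{(i,j):i\ne j,\ |B_{ij}|>\delta/\sqrt d\}$, and let $T$ be the off-diagonal support of $S$ outside $\mathcal C$. Since $\|B1_T\|_F\le\delta\sqrt n$,
$$\mathbb E'\|S1_T\|_F\le\big(\lambda/2+(2C_0+1)\delta+o(1)\big)\sqrt n.\tag{9}$$
Since $\|B\|\le C_0$, each row and column of $\mathcal C$ has at most $C_0^2d/\delta^2$ elements.

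**Step 3: these positions carry no signal.** For a deterministic set $C$ with the same degree bound, let $J_i=\{j<i:(i,j)\in C\text{ or }(j,i)\in C\}$, and put
$$F(X,C)=\sum_i1\{\|X_{J_i}\|^2\le C_\delta p\}\,\frac{\|X_{J_i}^{\mathsf T}x_i\|^2}{4C_\delta p}.$$
Given $x_1,\dots,x_{i-1}$, the $i$-th term is at most $\|Px_i\|^2/4$ for an orthogonal projector $P$ of rank at most $|J_i|$. Its conditional exponential moment is at most $2^{|J_i|/2}e^{\|\mu\|^2/2}$. Hence $\mathbb E'e^{F(X,C)}\le e^{O(nd)}$, uniformly in $C$.

Let $\varpi$ be the probability mass function of $\mathcal C$. Then
$$\mathbb E'\big[\varpi(\mathcal C)e^{F(X,\mathcal C)}\big]\le\sum_C\varpi(C)\,\mathbb E'e^{F(X,C)}\le e^{O(nd)} .$$
Jensen's inequality gives $\mathbb E'F(X,\mathcal C)\le\operatorname{Ent}(\mathcal C)+O(nd)=o(np)$. By (8), all indicators equal one, so
$$\mathbb E'\sum_{(i,j)\in\mathcal C}g_{ij}^2\le8C_\delta\,\mathbb E'F(X,\mathcal C)=o(np).\tag{10}$$

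**Step 4: conclusion.** By Cauchy–Schwarz and (7),
$$\operatorname{gain}(S)\le\frac1{n\sqrt p}\Big[C_0\sqrt n\Big(\sum_{\mathcal C}g_{ij}^2\Big)^{1/2}+\|S1_T\|_F\sqrt{N(u^2+1)}\Big].$$
Here $N(u^2+1)\sim4\theta^2(1+\delta)np$. Taking expectations and using (9) and (10), we get $\theta\lambda+\zeta\le\theta\lambda+O(\delta)+o(1)$. This is false for small $\delta$. ∎

### A.5 Proof of Proposition 1

We first bound the norm of a matrix that is revealed one column at a time. The argument uses the barrier method of Batson et al. (2012), with a regularizing shift in the spirit of Chafaï & Tikhomirov (2018).

**Lemma 2.** *Let $H$ be a random symmetric $n\times n$ matrix with zero diagonal, whose leading $k\times k$ blocks $H_k$ are adapted to a filtration. Let $h_k\in\mathbb R^{k-1}$ be column $k$ above the diagonal, and fix $\sigma>0$. Suppose that, with probability tending to one, the conditional law of every $h_k$ given the past satisfies:*

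*(a) $\mathbb E_{k-1}h_k=0$ and $\mathbb E_{k-1}h_kh_k^{\mathsf T}\preceq\sigma^2I/n$;*

*(b) for each matrix $A$, $\Pr_{k-1}\big(\|Ah_k\|>\sigma\|A\|_F/\sqrt n+\|A\|\log^{-4}n\big)\le n^{-2}$.*

*Then $\|H\|\le2\sigma+o_P(1)$.*

*Proof.* Replacing $h_k$ by zero when its conditional law fails (a) or (b), we may assume that both always hold. Rescale to $\sigma=1$, which changes the last term in (b) by a constant factor. By symmetry it suffices to bound the largest eigenvalue. Matrices and vectors are padded with zeros where needed.

Fix $\delta>0$ and set $z_0=1+\delta$. Given $z_{k-1}I\succ H_{k-1}$, put
$$z_k=z_{k-1}+(1+\delta)/n+u_k,\qquad T_k=(z_kI-H_{k-1})^{-1},$$
where $u_k\ge0$ is minimal subject to $\operatorname{tr}T_k^2\le n\log n$. Let $y_k=T_kh_k+e_k$ and $\chi_k=z_k-h_k^{\mathsf T}T_kh_k$. Call step $k$ *good* if $\chi_k\ge1$ and $\|y_k\|^2\le2\log n$, and stop at the first step that is not good.

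After a good step, the Schur complement formula shows that $R_k=(z_kI-H_k)^{-1}$ is positive definite and that
$$R_k=T_k+y_ky_k^{\mathsf T}/\chi_k\preceq R_{k-1}-(z_k-z_{k-1})T_k^2+y_ky_k^{\mathsf T}.$$
Let $Y_k=y_ky_k^{\mathsf T}$ if steps $1,\dots,k$ are good, and $Y_k=0$ otherwise. By (a), $\mathbb E_{k-1}Y_k\preceq T_k^2/n+e_ke_k^{\mathsf T}$. Summing over good steps,
$$R_k+\sum_{j\le k}u_jT_j^2\preceq(1+\delta)I_k+M_k,\qquad M_k=\sum_{j\le k}\big(Y_j-(1+\delta)\mathbb E_{j-1}Y_j\big).\tag{11}$$

We use the following result of Tropp (2011). For adapted matrices $0\preceq Y_j\preceq LI$ and any $\beta>0$,
$$\operatorname{tr}\exp\Big(L^{-1}\sum_{j\le k}\big[\beta Y_j-(e^\beta-1)\mathbb E_{j-1}Y_j\big]\Big)$$
is a supermartingale. Take $L=2\log n$ and $(e^\beta-1)/\beta=1+\delta$, and apply this both to $Y_j$ and to the scalars $\operatorname{tr}Y_j$. By the maximal inequality, with probability $1-O(1/n)$, both $\lambda_{\max}(M_k)$ and $\operatorname{tr}M_k$ are at most $C_\delta\log^2n$ for all $k$.

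Suppose that the first $k-1$ steps are good and that $M_{k-1}$ obeys these bounds. Then (11) gives $\|T_k\|=O(\log^2n)$ and $\operatorname{tr}T_k\le(1+\delta)k+O(\log^2n)$. Apply (b) with $A=T_k^{1/2}$ and with $A=T_k$. With conditional probability at least $1-2n^{-2}$,
$$h_k^{\mathsf T}T_kh_k\le(1+\delta)k/n+o(1),\qquad\|T_kh_k\|\le\sqrt{\log n}+o(1),$$
so step $k$ is good. All steps are therefore good with probability $1-O(1/n)$.

Finally, $u_j>0$ forces $\operatorname{tr}T_j^2=n\log n$. Taking traces in (11) gives $\sum_ju_j=O(1/\log n)$, and so $\lambda_{\max}(H)<z_n\le2+2\delta+o(1)$. ∎

**Notation and reduction.** Put $t=\sqrt2s$, $\varepsilon=\operatorname{erfc}(s)$, $\phi=f/a_1$ and $w(x)=\phi(x)-x$. The symbol $\tilde O$ hides powers of $\log n$. Gaussian tail asymptotics give $t^2\sim2\ell$. For $f_1$ we have $a_1=\nu\sim\varepsilon t^2$, and for $f_3$ we have $a_1\sim\varepsilon t$ and $\nu=\varepsilon$. In both cases, for large $n$,
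$$a_1^2/\nu\sim\varepsilon t^2\sim4\theta^2c,\qquad|\phi(x)|\le|x|\,1_{|x|>t}/\varepsilon .$$

The diagonal of $G$ is negligible, so we must bound the zero-diagonal matrix with entries $H_{ij}=(\sqrt p/n)\,w(g_{ij})$. Since $w$ is odd, changing the signs of the $x_i$ conjugates $H$ by a diagonal sign matrix. We may thus take the $x_i$ i.i.d. $\mathcal N(\mu,I_p)$ and conjugate $H$ by independent uniform signs. This makes every $h_k$ conditionally centered. It remains to check the second moment bound in (a), and condition (b), for $h(x_k)$ and any fixed $\sigma>1/(2\theta)$, where
$$h(x)=\frac{\sqrt p}n\big(w(x_j^{\mathsf T}x/\sqrt p)\big)_{j<k}.$$

Let $r_j=\|x_j\|/\sqrt p$, $m_j=\mu^{\mathsf T}x_j/\sqrt p$, $\Gamma_{ij}=x_i^{\mathsf T}x_j/(\|x_i\|\|x_j\|)$ and $\kappa=(\log n)/\sqrt p$. Standard Gaussian bounds show that, outside an event of probability smaller than every power of $1/n$,
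$$|r_j-1|,\ |m_j|,\ |\Gamma_{ij}|\le\kappa\quad(i\ne j),\qquad\|X\|=O(\sqrt n),\qquad\max_{|J|\le p}\|X_J\|\le\sqrt p\log n .$$
We assume these bounds for $x_1,\dots,x_{k-1}$.

**Sparsity and gain.** Let $Y=r\xi+m$ with $|r-1|,|m|\le\kappa$. On $[-\log n,\log n]$, the densities of $Y$ and $\xi$ have ratio $1+\tilde O(\kappa)$, and the remaining tails are smaller than every power of $1/n$. Hence
$$\Pr(|Y|>t)=\varepsilon(1+\tilde O(\kappa)),\qquad\mathbb E[Y\phi(Y)]\to1,\qquad c\,\mathbb E[w(Y)^2]\to\frac1{4\theta^2}.\tag{12}$$
The number of nonzero entries of $S^\star$, and $\operatorname{gain}(S^\star)=n^{-2}\sum_{i\ne j}g_{ij}\phi(g_{ij})$, are sums in which terms with disjoint indices are independent. Their relative variances are $\tilde O(1/(n\varepsilon))=\tilde O(1/p)$. Chebyshev's inequality and (12) give the first two claims of the proposition.

**Condition (a).** Let $P_l$ be the orthonormal Hermite polynomials and $\alpha_l(r,m)=\mathbb E[w(Y)P_l(\xi)]$. With $q=\log n$, Hölder's inequality gives, for any polynomial $P$,
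$$\mathbb E|w(Y)P(\xi)|\le\big(\|\phi(Y)\|_{L^2}\Pr(|Y|>t)^{1/2-1/q}+\|Y\|_{L^2}\big)\|P(\xi)\|_{L^q}\le C\|P(\xi)\|_{L^q}.$$
By hypercontractivity, $|\alpha_l|\le C(\log n)^{l/2}$.

Derivatives of $\alpha_l$ in $(r,m)$ can be taken on the Gaussian density. They are again expectations of $w(Y)$ against polynomials, so for $l\le2$ the first and second derivatives are $\tilde O(1)$. At $(r,m)=(1,0)$ we have $\alpha_0=\alpha_1=\alpha_2=0$ and $\nabla\alpha_0=(\sqrt2\alpha_2,\alpha_1)=0$. Therefore
$$\alpha_0=\tilde O(\kappa^2),\qquad\alpha_1,\alpha_2=\tilde O(\kappa).$$

By Mehler's formula, the off-diagonal entries of $n\,\mathbb E_{k-1}[hh^{\mathsf T}]$ are
$$c\sum_{l\ge0}\alpha_l(r_i,m_i)\,\alpha_l(r_j,m_j)\,\Gamma_{ij}^l .$$
The term $l=1$ has operator norm $c\,\tilde O(\kappa^2)\|\Gamma-I\|=\tilde O(1/p)$. The other terms have total absolute row sums $cn\,\tilde O(\kappa^3)=\tilde O(p^{-1/2})$. Using (12) for the diagonal, we obtain
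$$n\,\mathbb E_{k-1}[hh^{\mathsf T}]\preceq\Big(\frac1{4\theta^2}+o(1)\Big)I.\tag{13}$$

**Condition (b).** Let $\mathcal D$ be the set of $x$ for which at most $p/2$ of the numbers $|x_j^{\mathsf T}x|/\sqrt p$, $j<k$, exceed $t$, and at most $p^{3/4}$ of them lie in $(t,t+p^{-1/4}]$. Given a typical $x_k$, these two counts are binomial with means $o(p)$ and $o(p^{3/4})$. So $\Pr(x_k\notin\mathcal D)$ is smaller than every power of $1/n$. By Markov's inequality, with probability tending to one, $\Pr_{k-1}(x_k\notin\mathcal D)\le n^{-3}$ for all $k$.

Replace the jumps of $\phi$ by linear interpolation on $t\le|x|\le t+p^{-1/4}$, and call the result $\tilde\phi$. On these intervals $(\sqrt p/n)|\phi|=\tilde O(p^{-1/2})$, so on $\mathcal D$ the replacement changes $h$ by $\tilde O(p^{-1/8})$ in norm. The function $(\sqrt p/n)\tilde\phi$ is $\tilde O(p^{-1/4})$-Lipschitz and vanishes on $[-t,t]$.

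For $x,x'\in\mathcal D$, only a set $J$ of at most $p$ coordinates of the $\tilde\phi$ part can be nonzero at either point, and $\|X_J\|\le\sqrt p\log n$. The linear part of $h$ is $O(n^{-1/2})$-Lipschitz. Hence
$$\|h(x)-h(x')\|\le\tilde O(p^{-1/8})\,(1+\|x-x'\|)\qquad\text{for }x,x'\in\mathcal D.\tag{14}$$

Fix $A$. By (13) and Markov's inequality, the set $\{x'\in\mathcal D:\|Ah(x')\|\le\sigma\|A\|_F/\sqrt n\}$ has $\mathcal N(\mu,I_p)$-measure at least a positive constant. By Gaussian concentration, with conditional probability at least $1-n^{-2}$, the point $x_k$ lies in $\mathcal D$ and within distance $\log n$ of this set. Since $\tilde O(p^{-1/8})\le\log^{-4}n$ for large $n$, (14) gives (b).

Lemma 2 now gives $\|H\|\le2\sigma+o_P(1)$ for every $\sigma>1/(2\theta)$, which completes the proof. ∎
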